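# On the Order of Divergence at the Critical Value for Kalman Filtering with Intermittent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Mo and Sinopoli consider a Kalman filter whose observations arrive independently with probability $p$. For non-degenerate systems they compute the critical value $p_c$ above which the error covariance $P_k$ is bounded in mean. Park and Sahai [2] later found $p_c$ for general systems. These results locate the threshold but do not determine the size of the error near it. This paper shows that $E\|P_k\|$ is comparable to $\min\{k,(p-p_c)^{-1}\}^{\nu}$, uniformly in $k\ge1$ and $p\ge p_c$, for an explicit integer $\nu$. We assume an unstable, detectable system with positive definite covariances. The eigenvalues on the circles that determine $p_c$ must be semisimple and satisfy an arithmetic condition. That condition is void for non-degenerate systems, and it holds for algebraic eigenvalues and for almost all angles. The same assumptions give the order of every moment near its threshold and the order of the tail of $\|P_k\|$. For degenerate second order systems we identify exactly the angles for which the law holds.

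## I. Introduction

Estimators in wireless sensor networks work with whatever measurements the channel delivers. Reliability costs energy, so a designer wants to know how low the arrival probability may be and how much accuracy is lost on approaching that limit. In [3], Sinopoli et al. model the channel by independent erasures. They prove that an unstable plant has a critical arrival probability $p_c$, below which the expected error covariance of the Kalman filter is unbounded.

The location of $p_c$ is now well understood. In [3] and [4], it is found under invertibility conditions on the observation matrix. In [1], Mo and Sinopoli obtain $p_c=1-|\lambda_1|^{-2}$ for non-degenerate diagonalizable systems, where $\lambda_1$ is the dominant eigenvalue. They also settle degenerate systems of order two. In [2], Park and Sahai give the general formula in terms of eigenvalue cycles. In [5] and [6], the authors extend the boundedness criterion to channels with memory and to random measurement matrices.

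A second line of work studies the distribution of the error. In [7], the authors prove convergence to a stationary law. In [8], the decay exponent of the tail is computed for non-degenerate systems. In [9], renewal theory gives power-law tails for scalar plants; see also [10].

To our knowledge, the order at which the error diverges at $p_c$ has not been determined for degenerate systems. These include all single-output plants with a dominant oscillatory mode. We determine it, up to constant factors, when the eigenvalues on the critical circles are semisimple and satisfy an arithmetic condition. With positive definite covariances, this covers every unstable system in the main theorem of [1]. It also covers every unstable detectable system whose state matrix is diagonalizable with rational entries. Unlike the threshold, the order is sensitive to how well the eigenvalue angles are approximated by rationals. For some angles, no prescribed function of $p-p_c$ bounds the divergence.

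Section II sets up the problem and Section III states the results. They are proved in Sections IV, V and VI. Section VII lists the questions left open.

## II. Problem Formulation

We study the real linear system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n.$$
The vectors $x_0,w_k,v_k$ are independent and Gaussian, with covariances $P_0,Q,R$, and the noises are centered. The eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|$.

The filter receives $y_k$ when $\gamma_k=1$. The $\gamma_k$ are i.i.d. Bernoulli variables with mean $p$, independent of the plant, and we put $q=1-p$. By [3], the prediction error $e_k$ is conditionally Gaussian with covariance $P_k$, where
$$P_{k+1}=AP_kA^T+Q-\gamma_kAP_kC^T(CP_kC^T+R)^{-1}CP_kA^T.\tag{1}$$

Let $V_\rho\subset\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ with eigenvalues of modulus $\rho$. We only consider moduli $\rho\ge1$ with $V_\rho\ne0$. Negative powers of $A$ are taken on these spaces. For diagonalizable $A$, the non-degeneracy used in the main theorem of [1] means that $C$ is injective on each of them.

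**Theorem A** ([1, Theorem 4]). *If $A$ is diagonalizable, the system is detectable and non-degenerate, and $P_0,Q,R>0$, then $p_c=\max(1-|\lambda_1|^{-2},0)$.*

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when also $g\lesssim f$. Constants may depend on the system and on parameters declared fixed, but not on $k$, $p$ or the arrivals. The letters $B$ and $c$ denote positive constants. Taking traces shows that $E\|P_k\|\asymp\|EP_k\|$.

## III. Main Result

Two hypotheses are in force throughout.

- **(H1)** $(C,A)$ is detectable and $|\lambda_1|>1$.
- **(H2)** $P_0,Q,R$ are positive definite.

Fix $N\ge1$ such that the $N$th powers of the nonzero eigenvalues generate a torsion-free multiplicative group. Any multiple of the order of the torsion subgroup of the group generated by those eigenvalues will do.

**Definition 1.** The *support* of $x\in V_\rho$ is the set of $r\in\{1,\dots,N\}$ such that $CA^{-r-Nm}x\ne0$ for some $m\in\mathbb Z$. Let $n_\rho$ be the smallest size of the support of a nonzero $x\in V_\rho$. Detectability gives $n_\rho\ge1$. Put
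$$\chi=\max_{\rho>1}\frac{2N\log\rho}{n_\rho},\qquad p_c(s)=1-e^{-s\chi},\qquad \kappa=\frac{\log(1/q)}{\chi}.$$
A modulus attaining the maximum is *critical*.

The value $p_c=p_c(1)$ is that of Park and Sahai [2], in different notation. The next invariant governs the behavior near it.

**Definition 2.** Let $W_{\rho,\Sigma}$ be the space of vectors in $V_\rho$ with support contained in $\Sigma$. It is a *critical block* if it is nonzero, $\rho$ is critical and $|\Sigma|=n_\rho$. The *index* $\nu(W)$ of a critical block $W=W_{\rho,\Sigma}$ is the least $\ell\ge1$ with the following property: for all $r_1,\dots,r_\ell\in\Sigma$ there are integers $m_1,\dots,m_\ell$ with
$$W\cap\bigcap_{l=1}^{\ell}\ker CA^{-r_l-Nm_l}=0.$$
Let $\nu$ be the largest index of a critical block.

Every nonzero vector of $W$ has support exactly $\Sigma$. Hence each $m_l$ can be chosen to lower the dimension of the intersection, and $\nu(W)\le\dim W$. Equality holds if $C$ has rank one. If $C$ is injective on $V_\rho$, then $\nu(W)=1$.

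The arithmetic condition concerns small values of exponential sums. For a finite subset $Z$ of the unit circle, consider nonzero sums $g(j)=\sum_{z\in Z}c_zz^j$ with complex coefficients, and put $\|g\|=\max|c_z|$. Let $\mathcal N_Z(L,J)$ be the largest number of integers in an interval of length $L$ at which one such sum satisfies
$$|g(j)|\le e^{-J}\|g\|.\tag{2}$$

**Definition 3.** A torsion-free subgroup of the unit circle is *tame* if each finite subset $Z$ has constants $M$ and $c\in(0,1]$ such that:

- **(T1)** for every $Y\ge1$, $\mathcal N_Z(YJ,J)\le M$ for all $J\ge J_0(Y)$;
- **(T2)** $\mathcal N_Z(L,J)\le M\,(L/J)\min(J,L/J)^{-c}$ for all $L\ge J\ge1$.

Both properties persist, with other constants, when $e^{-J}$ in (2) is replaced by $Be^{-aJ}$ for fixed $a,B>0$. For large $J$ one rescales $J$, and for bounded $J$ the trivial bound $L+1$ suffices.

Let $\Gamma_\rho$ be the group generated by $(\lambda/\lambda')^N$, where $\lambda,\lambda'$ are eigenvalues of modulus $\rho$. The remaining hypotheses are as follows.

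- **(H3)** Eigenvalues of critical modulus are semisimple.
- **(H4)** If $V_\rho$ contains a critical block of index at least two, then $\Gamma_\rho$ is tame.

Jordan blocks are allowed at all other moduli, including on the unit circle.

**Theorem 1.** *Assume (H1)–(H4) and fix $s>0$. Uniformly in $k\ge1$ and $p_c(s)\le p\le1$,*
$$E\|P_k\|^s\asymp\min\Big\{k,\ \frac1{p-p_c(s)}\Big\}^{\nu}.$$
*For $p<p_c(s)$ this moment is unbounded in $k$. The lower bound does not need (H4).*

In particular, $\sup_kE\|P_k\|\asymp(p-p_c)^{-\nu}$ for $p>p_c$, and $E\|P_k\|\asymp k^\nu$ at $p=p_c$. Theorem 1 follows from a tail estimate.

**Theorem 2.** *Assume (H1)–(H4), and let $p$ range over a fixed compact subset of $(0,1)$. For all $k$ and all $t\ge2$,*
$$\Pr(\|P_k\|>t)\lesssim t^{-\kappa}(\log t)^{\nu-1}.$$
*The reverse inequality holds for $k\ge B\log t$, with a suitable constant $B$, and does not need (H4).*

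The next theorem supplies tame groups.

**Theorem 3.** *(a) Every torsion-free group of algebraic numbers of modulus one is tame.*

*(b) For almost every $\theta\in\mathbb R^\ell$, the group generated by $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_\ell}$ is tame.*

Thus (H4) holds for every $C$ when $A$ has algebraic entries. Taking $N$ even, it also holds for almost all choices of the arguments $\pm\theta_l$ of the non-real eigenvalues.

For a non-degenerate system, $n_\rho=N$ and $\nu=1$, so (H4) is void. We obtain the following sharpening of Theorem A.

**Corollary 1.** *Under the hypotheses of Theorem A, with $|\lambda_1|>1$, we have $E\|P_k\|\asymp\min\{k,(p-p_c)^{-1}\}$ for all $k\ge1$ and $p\ge p_c=1-|\lambda_1|^{-2}$.*

As a degenerate example, take
$$A=\operatorname{diag}\left(\begin{bmatrix}1&-8\\8&1\end{bmatrix},\begin{bmatrix}4&-7\\7&4\end{bmatrix}\right),\qquad C=\begin{bmatrix}1&0&1&0\end{bmatrix}.$$
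The four eigenvalues have modulus $\sqrt{65}$, and no ratio of two distinct ones is a root of unity. The only critical block is $\mathbb C^4$. So $p_c=64/65$, as it would be for $C=I$, but the error diverges like $(p-p_c)^{-4}$ instead of $(p-p_c)^{-1}$.

Finally, let $n=2$ and let $A$ be diagonalizable. If the system is non-degenerate, then $\nu=1$. The same holds if $\lambda_1/\lambda_2$ is a root of unity, since $A^N$ is then scalar. In the remaining case we find the exact arithmetic condition. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $\bar P(p)=\sup_kE\|P_k\|$.

**Theorem 4.** *Assume (H1) and (H2). Let $n=2$, $\operatorname{rank}C=1$, $|\lambda_1|=|\lambda_2|=\rho$, and $\lambda_1/\lambda_2=e^{2\pi\mathrm i\alpha}$ with $\alpha$ irrational. Then $p_c=1-\rho^{-2}$ and $\nu=2$. Put*
$$\beta=\sup_{b\in\mathbb N,\ b\ge1}\ \frac1b\log\frac1{\langle b\alpha\rangle}.$$

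*(a) If $\beta<\infty$, the conclusions of Theorems 1 and 2 hold.*

*(b) If $\beta=\infty$, then $\limsup_{p\downarrow p_c}(p-p_c)^2\bar P(p)=\infty$.*

*(c) For every $\rho>1$ and every function $\Phi:(p_c,1]\to(0,\infty)$, there is a dense $G_\delta$ set of irrational $\alpha$ for which $\limsup_{p\downarrow p_c}\bar P(p)/\Phi(p)=\infty$.*

In all three cases $\bar P(p)$ is finite for every $p>p_c$, by [1, Theorem 5].

## IV. Properties of Exponential Sums

This section proves Theorem 3. We use six published results.

- **(F1)** [11] For each $d$ there is an $M$ with the following property. A complex linear recurrence of order at most $d$, with nonzero characteristic roots and no ratio of distinct roots a root of unity, vanishes identically if it has $M$ zeros.

- **(F2)** [12, Theorem 2] Fix $\ell$, $\epsilon>0$, and finitely many algebraic numbers of modulus one. A nonzero sum of at most $\ell$ monomials in these numbers, with exponents in $[-L,L]$, has modulus $\gtrsim e^{-\epsilon L}$. The cited theorem is applied after deleting a maximal vanishing subsum.

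- **(F3)** [13] Fix a number field $\mathbb K$ with normalized absolute values, and a finite set $\mathcal S$ of places containing the infinite ones. For $v\in\mathcal S$, fix linear forms $l_{1v},\dots,l_{\ell v}$ over $\mathbb K$ in $\ell\ge2$ variables, with determinant $\pm1$. Let $H(x)=\prod_v|x|_v$ be the projective height. There is a $B$ such that, for $0<\delta<1$, the nonzero solutions $x\in\mathbb K^\ell$ of
$$\prod_{v\in\mathcal S}\prod_{i=1}^\ell\frac{|l_{iv}(x)|_v}{|x|_v}<H(x)^{-\ell-\delta}$$
lie in at most $B\delta^{-B}$ proper subspaces.

- **(F4)** [14] Let $a_1,\dots,a_\ell$ be nonzero complex numbers. Consider the solutions of $\sum a_ix_i=1$ that have no vanishing subsum and have all $x_i$ in a given finitely generated subgroup of $\mathbb C^*$. Their number is bounded in terms of $\ell$ and the rank of the group.

- **(F5)** [15] If $z$ is algebraic, of modulus one and not a root of unity, then $|z^b-1|\ge(2b)^{-B}$ for all integers $b\ge1$, with $B=B(z)$.

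- **(F6)** [16] If $f(u)=\sum c_le^{\mathrm im_lu}$ has $\ell$ terms with distinct integer frequencies, and $E\subset[0,2\pi]$ has positive measure, then $\sum|c_l|\le(B/|E|)^{\ell-1}\sup_E|f|$, with $B$ absolute.

The quantitative subspace theorem (F3) and its variants have been used to count small terms of a fixed recurrence; see [17], [18]. We need uniformity over all complex coefficients, and intervals much longer than $J$. We therefore combine (F3) with a differencing argument of van der Corput type.

Let $Z=\{z_1,\dots,z_d\}$ lie in a torsion-free subgroup of the circle. If $d=1$, then (2) has no solutions for $J>0$, so assume $d\ge2$. For $\mathbf j\in\mathbb Z^d$ put
$$\Delta(\mathbf j)=\det(z_i^{j_l})_{i,l}=\sum_\sigma\operatorname{sgn}(\sigma)x_\sigma(\mathbf j),\qquad x_\sigma(\mathbf j)=\prod_lz_{\sigma(l)}^{j_l},$$
where $\sigma$ runs over permutations. A common shift of the $j_l$ multiplies the vector $x(\mathbf j)=(x_\sigma(\mathbf j))_\sigma$ by a scalar of modulus one.

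If (2) holds at $j_1,\dots,j_d$, Cramer's rule gives
$$|\Delta(\mathbf j)|\le d!\,e^{-J}.\tag{3}$$
By (F1), the vectors $(z_i^j)_i$ at any $M$ distinct integers $j$ span $\mathbb C^d$. So any $M$ solutions of (2) contain a tuple with
$$0<|\Delta(\mathbf j)|\le d!\,e^{-J}.\tag{4}$$

**Lemma 1.** *If $Z$ is algebraic, there are $M_1$, $J_1$ and $B\ge1$ with the following property. For each $Y\ge1$ there is a set $\mathcal D_Y$ of at most $BY^B$ positive integers such that, for all $g$ and $J\ge J_1$, any $M_1$ solutions of (2) in an interval of length $YJ$ include two whose difference is in $\mathcal D_Y$.*

*Proof of Lemma 1.* Choose $\mathbb K$ and $\mathcal S$ so that the $z_i$ are $\mathcal S$-units. Let $v_0$ be the place given by $\mathbb K\subset\mathbb C$. In (F3), take $\ell=d!$ and the coordinate forms, replacing one form at $v_0$ by $\sum\operatorname{sgn}(\sigma)x_\sigma$.

By the product formula and $|x_\sigma|=1$, the inequality in (F3) at $x(\mathbf j)$ reads
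$$|\Delta(\mathbf j)|_{v_0}<H(x(\mathbf j))^{-\delta}.$$
For $\mathbf j$ drawn from our solutions, shift invariance gives $\log H(x(\mathbf j))\lesssim YJ$. By (3), the inequality holds with $\delta=c/Y$ once $J\ge J_1$, where $J_1$ does not depend on $Y$. Thus $x(\mathbf j)$ lies in one of $O(Y^{O(1)})$ hyperplanes depending only on $Y$ and $Z$.

In the equation of that hyperplane, discard the zero coefficients, take a minimal vanishing subsum, and divide by one of its terms. By (F4), there is a set $\Xi_Y$ of $O(Y^{O(1)})$ nonzero numbers such that each of our tuples satisfies
$$x_\sigma(\mathbf j)/x_{\sigma'}(\mathbf j)\in\Xi_Y\quad\text{for some }\sigma\ne\sigma'.$$

For each pair $(\sigma,\sigma')$, fix a position $l$ with $\sigma(l)\ne\sigma'(l)$. Label a tuple by one such pair and by its entries outside that position. There are $M_1^d$ tuples, repetitions allowed, and at most $(d!)^2M_1^{d-1}$ labels. If $M_1>(d!)^2$, two distinct tuples $\mathbf j,\mathbf j'$ share a label. Then $j_l\ne j_l'$, and
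$$(z_{\sigma(l)}/z_{\sigma'(l)})^{j_l-j_l'}$$
is a ratio of two elements of $\Xi_Y$. The base is not a root of unity, so $|j_l-j_l'|$ has at most $d^2|\Xi_Y|^2$ possible values. ∎

*Proof of Theorem 3.* In both parts it suffices to prove (T2) for large $J$ and $J\le L\le J^2$. Bounded $J$ is trivial, and longer intervals can be cut into pieces of length $J^2$. With $X=L/J$, the required bound is $\mathcal N_Z(L,J)\lesssim X^{1-c}$.

(a) Fix $Y$. By (F2) and shift invariance, a nonzero $\Delta(\mathbf j)$ with entries in an interval of length $YJ$ has modulus at least $c_Ye^{-J/2}$. This excludes (4) for large $J$ and proves (T1).

We prove (T2) by induction on $d$. Let $c$ be an exponent valid for all proper subsets of $Z$. Let $E$ be the set of solutions of (2) in an interval of length $L$. Number the roots so that $g=\sum c_iz_i^j$ has $|c_1|=\|g\|$. For $1\le b\le L$, the sum
$$g_b(j)=g(j+b)-z_d^bg(j)=\sum_{i<d}c_i(z_i^b-z_d^b)z_i^j$$
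satisfies $\|g_b\|\ge(2J^2)^{-O(1)}\|g\|$, by (F5). If $j,j+b\in E$ and $J$ is large, then $|g_b(j)|\le e^{-J/2}\|g_b\|$. By induction, each difference $b$ occurs $O(X^{1-c})$ times in $E$.

Split $E$ into groups of $M_1$ consecutive elements and a remainder. At most $X/Y$ groups have diameter above $YJ$. By Lemma 1, each other group contains a difference from $\mathcal D_Y$. Therefore
$$|E|\lesssim1+X/Y+Y^BX^{1-c}.$$
The choice $Y=X^{c/(2B)}$ gives $|E|\lesssim X^{1-c/(2B)}$.

(b) For almost every $\theta$ the generators are multiplicatively independent. There are countably many finite sets of monomials in them, so fix one such set $Z$.

As a function of $\theta$, $\Delta(\mathbf j)$ is a trigonometric polynomial with at most $d!$ terms and integer coefficients. Suppose it is not identically zero, and choose $\mathbf v\in\mathbb Z^\ell$ having distinct inner products with its frequencies. Apply (F6) along $u\mapsto\theta+u\mathbf v$ and average over $\theta\in[0,2\pi]^\ell$. This shows that (3) holds on a set of measure $O(e^{-J/d!})$, uniformly in $\mathbf j$.

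Sum over integers $J$ and tuples with entries in $[0,(J+1)^2]$. By Borel–Cantelli, for almost every $\theta$ no such tuple satisfies (4) once $J$ is large. Hence $\mathcal N_Z(J^2,J)<M$ for all large real $J$, which gives (T1) and (T2). ∎

## V. Order of Divergence under Semisimplicity and Tameness

We now prove Theorems 1 and 2, beginning with the intermediate results.

Time is counted backwards from $k$. Put $\eta_i=\gamma_{k-i}$ for $1\le i\le k$, and continue the sequence with independent Bernoulli variables of mean $p$. Call $i$ an *arrival* if $\eta_i=1$. If $i=r+Nm$ with $1\le r\le N$, we say that $i$ has *class* $r$ and *slot* $m$.

The first lemma is the classical least-squares description of the filter.

**Lemma 2.** *The matrix $P_k$ is nonincreasing in each $\gamma_j$. For $x\in\mathbb C^n$,*
$$x^HP_k^{-1}x\asymp\min\Big\{\sum_{i\ge0}|\xi_i-A\xi_{i+1}|^2+\sum_{i\ge1}\eta_i|C\xi_i|^2:\ \xi_0=x,\ \xi_i=0\text{ for }i>k\Big\}.$$

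*Proof.* Equation (1) reads $P_{k+1}=A\Pi_kA^T+Q$, where $\Pi_k^{-1}=P_k^{-1}+\gamma_kC^TR^{-1}C$. Hence
$$x^HP_{k+1}^{-1}x=\min_z\{z^H\Pi_k^{-1}z+(x-Az)^HQ^{-1}(x-Az)\}.$$
Iterating this identity and using (H2) gives both claims. ∎

A large error will turn out to require arrivals that nearly miss some vector of a critical block.

**Definition 4.** Fix a critical block $W=W_{\rho,\Sigma}$, $a>0$ and $K\ge1$. For an integer $T\ge1$, consider the times with class in $\Sigma$ and slot $0\le m<T$. The *age* of such a time $i$ is $j(i)=T-m$. A set $S$ of these times is *$T$-hidden* if some unit vector $x\in W$ satisfies
$$\rho^i|CA^{-i}x|\le e^{-aj(i)}\quad\text{for all }i\in S.$$
Let $\Theta_T=\sum_SK^{|S|}$, summed over the $T$-hidden sets.

**Theorem 5.** *Assume (H1)–(H3). If $\nu(W)=1$ or $\Gamma_\rho$ is tame, then $\Theta_T\lesssim T^{\nu(W)-1}$ for all fixed $a,K$.*

**Theorem 6.** *Assume (H1)–(H3). Suppose that $\Theta_T\lesssim T^{\nu-1}$ for every critical block and all fixed $a,K$. Then the upper bound of Theorem 2 holds.*

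### A. Proof of Theorem 5

Write $h=\nu(W)-1$ and $d=\dim W$. The space $W$ is invariant under $A^{\pm N}$. By (H3), we can write $\rho^NA^{-N}|_W=\omega U$, where $|\omega|=1$ and $U$ is diagonalizable with eigenvalues in $\Gamma_\rho$. Define the *depth* of an age $j$ as $\min(j,T/j)$.

Two lemmas are needed. The first does not use tameness.

**Lemma 3.** *There is a nonzero function $F$ on $\mathbb Z^{h+1}$, independent of $T$, with these properties:*

1. *$F$ is a finite linear combination of characters $\prod_l\zeta_l^{j_l}$ with $\zeta_l\in\Gamma_\rho$;*
2. *$|F|$ is invariant under a common shift of its arguments;*
3. *$|F(\mathbf j)|\lesssim e^{-a\min_lj_l}$ whenever all $j_l$ are ages from one hidden set.*

**Lemma 4.** *Let $h\ge1$, let $\Gamma_\rho$ be tame, and fix $\ell\ge1$. There is $c'>0$ such that the following holds for all $T$ and $\mu\in\{1,2,4,\dots\}$. The number of $\ell$-element sets of ages that come from one hidden set, and whose largest depth lies in $[\mu,2\mu)$, is $O(T^h\mu^{-c'})$.*

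*Proof of Lemma 3.* For $\mathbf r\in\Sigma^{h+1}$, stack the matrices of the maps $CA^{-r_l}U^{-j_l}$ on $W$. By Definition 2, some $d\times d$ minor $\Delta_{\mathbf r}(\mathbf j)$ is not identically zero. Let $F=\prod_{\mathbf r}\Delta_{\mathbf r}$.

Distinct characters are linearly independent, and the group ring of the torsion-free abelian group $\Gamma_\rho^{h+1}$ is a domain. So $F\ne0$. A common shift multiplies each minor by a power of $\det U$, which has modulus one.

Take times in a set hidden by $x$, with classes $\mathbf r$ and ages $\mathbf j$. The stacked matrix has bounded entries. It sends $U^Tx$, whose norm is $\asymp1$, to a vector of norm $O(e^{-a\min j_l})$; here $U^T$ is the $T$th power. Cramer's rule gives the same bound for $\Delta_{\mathbf r}(\mathbf j)$. The other factors of $F$ are bounded. ∎

*Proof of Lemma 4.* For a tuple $\mathbf b$, let $F_{\mathbf b}$ be $F$ with its first arguments set to $\mathbf b$. Let $\|F_{\mathbf b}\|_2$ be the Euclidean norm of its coefficients, which equals its quadratic mean over the remaining variables. By shift invariance, $\|F_j\|_2$ does not depend on the single integer $j$. Normalize it to be $1$.

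Suppose $\mathbf b$ has length between $1$ and $h$, and $F_{\mathbf b}\ne0$. Expand $F_{\mathbf b,j}$ in the characters of the remaining variables. Its coefficients are exponential sums in $j$, with frequencies in a fixed finite subset of $\Gamma_\rho$. Fix one of largest norm and call it $g_{\mathbf b}$. Then
$$\|g_{\mathbf b}\|\gtrsim\|F_{\mathbf b}\|_2,\qquad|g_{\mathbf b}(j)|\le\|F_{\mathbf b,j}\|_2.$$

Let $b_1<\dots<b_{h+1}$ be ages from a hidden set, all at least $J$. Substituting them one at a time takes the norm from $\|F_{b_1}\|_2=1$ to $O(e^{-aJ})$ in $h$ steps. So at some step a nonzero norm is multiplied by $O(e^{-aJ/h})$. Thus, for some $1\le v\le h$, the tuple $\mathbf b=(b_1,\dots,b_v)$ and the age $j=b_{v+1}$ satisfy
$$F_{\mathbf b}\ne0,\qquad|g_{\mathbf b}(j)|\le Be^{-aJ/h}\|g_{\mathbf b}\|.\tag{5}$$
When (5) holds, we say that $\mathbf b$ *pins $j$ at precision $J$*.

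Now let $j_1<\dots<j_\ell$ be a set to be counted. Let $J_i$ be the power of two with $J_i\le j_i<2J_i$, and put $J_0=1$ and $J_{\ell+1}=T$. Let $u(i)$ be the largest $u\in\{1,\dots,i-1\}$ such that some tuple from $j_1,\dots,j_{i-1}$ pins $j_i$ at precision $J_u$. Put $u(i)=0$ if there is none. Define
$$h_u=\#\{i\ge u:\ u(i)<u\}\quad(1\le u\le\ell),\qquad h_{\ell+1}=0.$$
Then $h_u\le h$. Indeed, among any $h+1$ indices $i\ge u$, (5) gives one with $i>u$ that is pinned at precision $J_u$ by earlier ages. For that index $u(i)\ge u$.

Fix all the $J_i$ and $u(i)$. Given $j_1,\dots,j_{i-1}$, there are $O(1)$ possible pinning tuples. By (T2), the number of choices for $j_i$ is
$$\lesssim\frac{J_i}{J_{u(i)}}\,\sigma_i,\qquad\sigma_i=\min\Big(J_{u(i)},\frac{J_i}{J_{u(i)}}\Big)^{-c}\le1.$$
This is trivially true when $u(i)=0$. Multiplying and telescoping, the number of sets is at most a constant times
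$$T^h\prod_{u=1}^{\ell+1}\Big(\frac{J_u}{J_{u-1}}\Big)^{h_u-h}\prod_{i=1}^\ell\sigma_i.\tag{6}$$
Every factor after $T^h$ is at most $1$. We show that one of them is at most $\mu^{-c/\ell}$.

Let $j_{i^*}$ have depth at least $\mu$. Then $J_{i^*}\ge\mu$ and $T/J_{i^*}\ge\mu$, so some $u>i^*$ has $J_u/J_{u-1}\ge\mu^{1/\ell}$.

- If $h_u<h$, the factor of (6) with this $u$ is small enough.
- If $h_u=h$, consider the $h$ indices $i\ge u$ with $u(i)<u$. They cannot all have $u(i)<i^*$, since together with $i^*$ they would give $h_{i^*}\ge h+1$. So one of them has $i^*\le u(i)<u\le i$, and then $\sigma_i\le\mu^{-c/\ell}$.

All depths are below $2\mu$, so each $J_i$ has $O(\log2\mu)$ possible values. The $u(i)$ have $O(1)$ possible values. The lemma follows with $c'=c/(2\ell)$. ∎

*Proof of Theorem 5.* If $h=0$, then $|F|$ is a nonzero constant. By Lemma 3 the ages in a hidden set are bounded, so $\Theta_T\lesssim1$. Assume now that $h\ge1$.

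Let a nonempty set $S$ be hidden by $x$. We replace $x$ by a vector determined by at most $d$ ages, using the maximal determinant argument of Auerbach's lemma. Form a family of linear functionals on $W$, consisting of a fixed orthonormal basis of $W^*$ and the coordinates of $e^{aj(i)}\rho^iCA^{-i}$ for $i\in S$. All of them have modulus at most $1$ at $x$.

Choose $d$ of them with determinant of largest modulus, and let $x^{(1)},\dots,x^{(d)}$ be the dual basis. By Cramer's rule, every functional in the family has modulus at most $1$ at every $x^{(l)}$. The coordinates of $x$ in this basis have modulus at most $1$, so some $|x^{(l)}|\ge1/d$. Normalizing it gives a unit vector $x'$ with
$$\rho^i|CA^{-i}x'|\le d\,e^{-aj(i)}\quad(i\in S).\tag{7}$$

Suppose the largest depth in $S$ lies in $[\mu,2\mu)$, with $\mu$ a power of two. Record one age of that depth and the ages of the chosen functionals. By Lemma 4 with $\ell\le d+1$, there are $O(T^h\mu^{-c'})$ possible records. Each record leaves $O(1)$ possibilities for $x'$.

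Fix $x'$. Every nonzero vector of $W$ has support $\Sigma$. By compactness, for each $r\in\Sigma$ some coordinate of $m\mapsto CA^{-r}U^mx'$ is an exponential sum of norm $\gtrsim1$. By (T1), at most $NM$ times with age in $[J,YJ]$ satisfy the inequality in (7), once $J\ge J_0(Y)$.

The ages of $S$ lie in $[1,2\mu]\cup[T/(2\mu),T]$. Hence $S$ is a subset of a set determined by $x'$ and $\mu$, of size at most
$$O_Y(1)+2NM\,\frac{\log2\mu}{\log Y}.$$
The subsets of a set of size $b$ have total weight $(1+K)^b$. For a large fixed $Y$, this weight is $O(\mu^{c'/2})$. Therefore
$$\Theta_T\lesssim1+T^h\sum_{\mu=1,2,4,\dots}\mu^{-c'/2}\lesssim T^h.\qquad∎$$

### B. Proof of Theorem 6

We may assume that $t$ is large. Choose $a>0$ so small that:

- $n_\rho/(2N\log\rho+2a)>1/\chi$ for every non-critical modulus $\rho\ge1$;
- $(\rho')^Ne^{2a}\le\rho^N$ whenever $1\le\rho'<\rho$ are moduli;
- $e^a\le\rho^N$ for every modulus $\rho>1$.

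Put $\Lambda_0=N\log|\lambda_1|+a$ and $\Lambda=\lceil\Lambda_0/a\rceil$. Choose $\epsilon>0$ so that $\epsilon(1+N\Lambda)\le1/2$, and so that the first inequality above survives multiplication of its left side by $1-\epsilon$. These constants depend only on the system. Fix $K\ge1$ with $K\ge p/q$ on the given range of $p$.

*Step 1: a trajectory with bounded noise.* Suppose $\|P_k\|>t$. By Lemma 2 there is an eventually zero sequence $\xi_i$ with
$$|\xi_0|=\sqrt t,\qquad|\xi_i-A\xi_{i+1}|\lesssim1,\qquad|C\xi_i|\lesssim1\text{ at arrivals}.$$
Its stable component is uniformly bounded. After projecting onto $V=\bigoplus_{\rho\ge1}V_\rho$, the same bounds hold, with $|\xi_0|\asymp\sqrt t$. Put $X_m=\xi_{Nm}$, and let $X_m^\rho$ be its component in $V_\rho$. Since $A^{-1}$ is stable on $V_\rho$ for $\rho>1$,
$$X_m^\rho=A^{-Nm}X_0^\rho+O(1)\qquad(\rho>1,\ m\ge0).\tag{8}$$

For each class $r$, define a seminorm on $V$ by
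$$[x]_r=\max_{0\le l<n}|CA^{-r-Nl}x|.$$
By Cayley–Hamilton, its kernel consists of the $x$ with $CA^{-r-Nl}x=0$ for all $l\in\mathbb Z$. The kernel is invariant under $A^N$. It is therefore invariant under the projections onto the $V_\rho$, which are polynomials in $A^N$.

*Step 2: a visibly large state allows few arrivals.* Take $M$ from (F1) for order $n$. Fix $L\ge M$ with $L^Mq^{-M}\le q^{-\epsilon L}$ on the range of $p$.

For every $M$-element set $I\subset\{0,\dots,L-1\}$, the seminorm $\max_{l\in I}|CA^{-r-Nl}x|$ has the same kernel as $[x]_r$, by (F1). The two are therefore equivalent. Moreover,
$$C\xi_{r+N(m+l)}=CA^{-r-Nl}X_m+O(1)\qquad(0\le l<L).$$
So there is a constant $B_L$ such that, if $[X_m]_r>B_L$, the slots $m,\dots,m+L-1$ of class $r$ contain fewer than $M$ arrivals. Let
$$\tau_r=\min\{m\ge0:[X_m]_r\le B_L\}.$$

Call a run of $\ell$ consecutive slots of one class *sparse* if each of its first $\lfloor\ell/L\rfloor$ disjoint windows of $L$ slots has fewer than $M$ arrivals. Every run of class $r$ inside $[0,\tau_r)$ is sparse. A deterministic run is sparse with probability at most
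$$(L^Mq^{L-M})^{\lfloor\ell/L\rfloor}\lesssim q^{(1-\epsilon)\ell}.\tag{9}$$

Iterate $X_m=A^NX_{m+1}+O(1)$ from $m=\tau_r$, in the quotient by the kernel of $[\cdot]_r$. For every modulus $\rho\ge1$ and $0\le m\le\tau_r$, this gives
$$[X_m^\rho]_r\lesssim\sum_{l=0}^{\tau_r-m}\|A^{Nl}|_{V_\rho}\|\lesssim(\rho^Ne^a)^{\tau_r-m}.\tag{10}$$
For critical $\rho$, (H3) allows us to drop the factor $e^a$.

Choose $\rho$ with $|X_0^\rho|\asymp\sqrt t$. The maximum of any $N-n_\rho+1$ of the seminorms is a norm on $V_\rho$. Hence there is a set $\Sigma$ of $n_\rho$ classes with $[X_0^\rho]_r\gtrsim\sqrt t$ for all $r\in\Sigma$. There are finitely many pairs $(\rho,\Sigma)$, and we bound the probability for each.

*Step 3: non-critical $\rho$.* By (10),
$$\tau_r\ge\frac{\log t}{2N\log\rho+2a}-O(1)\qquad(r\in\Sigma).$$
Different classes are independent. By (9) and the choice of $\epsilon$, the probability is $\lesssim q^{(\log t)/\chi}=t^{-\kappa}$.

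*Step 4: critical $\rho$.* Now (10), without the factor $e^a$, gives a deterministic integer $T\ge1$ with $\rho^{NT}\asymp\sqrt t$ and $\tau_r\ge T$ for all $r\in\Sigma$. Note that $q^{n_\rho T}\asymp t^{-\kappa}$. Define the excess
$$D=\max\Big(\max_{r\in\Sigma}(\tau_r-T),\ \max_{r\notin\Sigma}\tau_r\Big),$$
where an empty maximum is $0$.

For $r\notin\Sigma$, (10) gives $[X_0^{\rho'}]_r\lesssim e^{\Lambda_0D}$ for every $\rho'$. On $V_{\rho'}$, the seminorm $\max_{r\notin\Sigma}[\cdot]_r$ has kernel $W_{\rho',\Sigma}$. If $\rho'>\rho$, criticality of $\rho$ forces $n_{\rho'}>n_\rho$, so this kernel is zero. Together with (8), this gives a vector $x\in W_{\rho,\Sigma}$ with
$$\sum_{\rho'\ge\rho}X_m^{\rho'}=A^{-Nm}x+O(e^{\Lambda_0D})\qquad(m\ge0).\tag{11}$$
For $\rho'<\rho$, $r\in\Sigma$ and $m<T$, (10) and the choice of $a$ give
$$[X_m^{\rho'}]_r\lesssim e^{\Lambda_0D}(\rho^Ne^{-a})^{T-m}.$$
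At an arrival $i=r+Nm$ we have $|CA^{-r}X_m|\lesssim1$. So every arrival with $r\in\Sigma$ and $m<T$ satisfies
$$|CA^{-i}x|\lesssim e^{\Lambda_0D}(\rho^Ne^{-a})^{T-m}.\tag{12}$$

Put $T'=\max(0,T-\Lambda D-D_0)$, where $D_0$ is a large integer constant. Suppose $T'\ge1$. Then $\rho^{NT}\ge e^{aT}\ge e^{\Lambda_0D+aD_0}$, so (11) with $m=0$ gives $|x|\gtrsim\rho^{NT}$. In particular, $W_{\rho,\Sigma}$ is a critical block. By (12),
$$\rho^i|CA^{-i}x|/|x|\lesssim e^{-aD_0}e^{-a(T'-m)}.$$
The implied constant does not depend on $D_0$. For large $D_0$, the arrivals with class in $\Sigma$ and slot below $T'$ therefore form a $T'$-hidden set.

Now fix $D$ and a class attaining the maximum that defines it. The following events occur, and they involve disjoint deterministic sets of times.

1. The arrivals with class in $\Sigma$ and slot below $T'$ form a hidden set. This has probability at most $q^{n_\rho T'}\Theta_{T'}\lesssim q^{n_\rho T'}T^{\nu-1}$. If $T'=0$, there is no condition and the last bound is trivial.
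2. In each class of $\Sigma$, the run $[T',T)$ is sparse.
3. In the maximizing class, a further run of $D$ slots is sparse. It is $[T,T+D)$ if the class is in $\Sigma$, and $[0,D)$ otherwise.

We have $T-T'\le\Lambda D+D_0$. By independence and (9), the joint probability is
$$\lesssim T^{\nu-1}q^{n_\rho T'}q^{(1-\epsilon)(n_\rho(T-T')+D)}\lesssim T^{\nu-1}q^{n_\rho T}q^{D/2}.$$
Summing over $D\ge0$ and over the maximizing class gives $O(t^{-\kappa}(\log t)^{\nu-1})$. ∎

### C. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* The upper bound follows from Theorems 5 and 6.

For the lower bound, take a critical block $W=W_{\rho,\Sigma}$ of index $\nu=h+1$. By minimality of the index, there are $r_1,\dots,r_h\in\Sigma$ such that the maps $CA^{-r_l-Nm_l}$ have a common nonzero kernel in $W$ for every choice of the $m_l$. For $h=0$ this says only that $W\ne0$.

Let $T\ge\nu$ and $k\ge NT$. For $0\le m_1<\dots<m_h<T$, consider the event that the arrivals with class in $\Sigma$ and slot below $T$ are exactly the times $r_l+Nm_l$. These $\binom Th$ events are disjoint, and each has probability $p^hq^{n_\rho T-h}$.

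On such an event, choose a unit vector $x$ in the common kernel. Set $\xi_i=A^{-i}x$ for $i\le NT$, and $\xi_i=0$ afterwards. Then $C\xi_i=0$ at every arrival, including those with class outside $\Sigma$. The cost in Lemma 2 is $|A^{-NT}x|^2\lesssim\rho^{-2NT}$, so $\|P_k\|\ge c\rho^{2NT}$.

Take the least $T\ge\nu$ with $c\rho^{2NT}>t$. Then $T\asymp\log t$, and the total probability is $\gtrsim T^hq^{n_\rho T}\asymp t^{-\kappa}(\log t)^{\nu-1}$. ∎

*Proof of Theorem 1.* First let $p_c(s)\le p\le p_1$, where $p_1=(1+p_c(s))/2$. Then $\delta=\kappa-s\asymp p-p_c(s)$. For $k\ge1$, (1) gives $\|Q\|\le\|P_k\|\le e^{B'k}$ with a constant $B'\ge1$. Hence
$$E\|P_k\|^s\asymp1+\int_1^{B'k}e^{su}\Pr(\|P_k\|>e^u)\,du.$$
By Theorem 2, the integrand is $\lesssim e^{-\delta u}u^{\nu-1}$, and it is also $\gtrsim e^{-\delta u}u^{\nu-1}$ for $u\le k/B$. Both resulting bounds are $\asymp\min(k,1/\delta)^\nu$.

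By Lemma 2 and the usual coupling, $E\|P_k\|^s$ is nonincreasing in $p$. This covers $p>p_1$, where both sides are $\asymp1$. It also gives unboundedness for $p<p_c(s)$. ∎

**Corollary 2.** *Under (H1)–(H4), for fixed $0<p<1$ and all $t\ge2$,*
$$\sup_k\Pr(|e_k|>t)\asymp t^{-2\kappa}(\log t)^{\nu-1}.$$

*Proof.* Diagonalizing $P_k$ gives $\|P_k\|\zeta_1^2\le|e_k|^2\le\|P_k\|\max(1,|\zeta|^2)$, where $\zeta$ is a standard Gaussian vector independent of the arrivals. For the lower bound, restrict to $|\zeta_1|\ge1$ and use Theorem 2. For the upper bound, condition on $\zeta$, use Theorem 2, and note that $E|\zeta|^{2\kappa}<\infty$. ∎

**Remark 1.** Hypothesis (H3) cannot be omitted. Let $C=I$ and let $A$ be a Jordan block of size $d\ge2$ with eigenvalue $\lambda>1$. Then $\nu=1$. However, $P_k\ge A^iQ(A^i)^T$ after $i<k$ consecutive losses. At $p=1-\lambda^{-2}$ this gives $E\|P_k\|\gtrsim k^{2d-1}$.

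## VI. The Exact Arithmetic Condition for Second Order Systems

This section proves Theorem 4. The eigenvalues generate a torsion-free group, so we take $N=1$. The only critical block is $\mathbb C^2$, with $\chi=2\log\rho$ and $\nu=2$. We treat sufficiency first and necessity second.

*Proof of Theorem 4(a).* By Theorem 6 and Section V-C, it suffices to show that $\Theta_T\lesssim T$. Here the function of Lemma 3 satisfies $|F(j,l)|\asymp\langle(j-l)\alpha\rangle$. So the ages of a hidden set with largest age $j$ lie in
$$E_j=\{1\le l\le j:\ \langle(j-l)\alpha\rangle\le Be^{-al}\},$$
for a constant $B\ge1$. Therefore $\Theta_T\le1+\sum_{j\le T}(1+K)^{|E_j|}$.

We claim that, for all large $J$ and uniformly in $j$,
$$|E_j\cap[J,e^{aJ/2}]|\lesssim1.\tag{13}$$
Let $l_1<\dots<l_v$ be the elements of this set, with $v\ge3$. Each consecutive difference $d$ satisfies $d\le e^{aJ/2}$ and $|d\alpha-u|\le2Be^{-aJ}$, where $u$ is the integer nearest to $d\alpha$. For two such differences,
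$$|du'-d'u|\le4Be^{-aJ/2}<1.$$
So all the fractions $u/d$ are equal. Let $b$ be their reduced denominator. Every $d$ is a multiple of $b$, and $\langle d\alpha\rangle\ge\langle b\alpha\rangle\ge e^{-\beta b}$. Since $l_{v-1}\ge(v-2)b$, the last difference gives
$$e^{-\beta b}\le2Be^{-al_{v-1}}\le2Be^{-a(v-2)b}.$$
This bounds $v$ and proves (13).

Iterating (13) gives $|E_j\cap[1,l]|\lesssim1+\log\log(l+2)$, and hence $(1+K)^{|E_j\cap[1,l]|}\lesssim l^{1/2}$. For large $T$, two intervals of the form in (13) cover $[\sqrt{\log T},T]$. Considering the largest element of $E_j$ below $\sqrt{\log T}$, we obtain
$$(1+K)^{|E_j|}\lesssim1+\sum_{l<\sqrt{\log T}}l^{1/2}\,\mathbf 1\{l\in E_j\}.\tag{14}$$

Now let $b$ be the largest continued fraction denominator of $\alpha$ not exceeding $T$. The next denominator is at most $1/\langle b\alpha\rangle\le e^{\beta b}$, so $b\gtrsim\log T$. Modulo one, any $b$ consecutive multiples of $\alpha$ lie within $1/b$ of the respective points of an equally spaced set. At most $2\epsilon b+3$ of them therefore lie within $\epsilon$ of an integer.

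Thus a given $l$ belongs to $E_j$ for $O(T(e^{-al}+1/\log T))$ values of $j\le T$. Summing (14) over $j$ gives
$$\Theta_T\lesssim T\Big(1+\sum_ll^{1/2}e^{-al}+(\log T)^{-1/4}\Big)\lesssim T.\qquad∎$$

*Proof of Theorem 4(b) and (c).* Let $b\ge2$ satisfy $\langle b\alpha\rangle\le\rho^{-2b}$. Put $p_b=1-\rho^{-2-1/b}$, so that $p_b-p_c\asymp1/b$. We show that
$$\bar P(p_b)\gtrsim b^2\langle b\alpha\rangle^{-1/b},\tag{15}$$
with a constant independent of $b$.

Let $T_b=\lfloor\log_\rho(1/\langle b\alpha\rangle)\rfloor\ge2b$ and $k\ge T_b$. Take integers $1\le i_0\le b$ and $T_b-b<T\le T_b$ with $T\not\equiv i_0\pmod b$. Consider the event that $i_0$ is the first arrival and $T$ is the first arrival not congruent to $i_0$ modulo $b$. These $b(b-1)$ events are disjoint. Each prescribes two arrivals and at most $T(1-1/b)$ losses.

On such an event, choose a unit vector $x$ with $CA^{-i_0}x=0$. Then, for $m\ge0$,
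$$|CA^{-i_0-bm}x|\lesssim|\lambda_1^{-bm}-\lambda_2^{-bm}|\lesssim m\rho^{-bm}\langle b\alpha\rangle.$$
Set $\xi_i=A^{-i}x$ for $i<T$, and $\xi_i=0$ afterwards. The cost in Lemma 2 is $\lesssim\rho^{-2T}+\langle b\alpha\rangle^2\lesssim\rho^{-2T}$. Hence $\|P_k\|\gtrsim\rho^{2T}$.

Each event therefore contributes to $E\|P_k\|$ at least a constant times
$$\rho^{2T}\rho^{-(2+1/b)(1-1/b)T}\ge\rho^{T/b}\gtrsim\langle b\alpha\rangle^{-1/b}.$$
This proves (15).

If $\beta=\infty$, then $\langle b\alpha\rangle^{-1/b}\to\infty$ along a sequence $b\to\infty$, and (15) gives (b).

For (c), consider the irrational $\alpha$ satisfying $\langle b\alpha\rangle<\max(\rho^2,\Phi(p_b))^{-b}$ for infinitely many $b$. They form a dense $G_\delta$ set. For each of them, (15) gives $\bar P(p_b)\gtrsim b^2\Phi(p_b)$ infinitely often. ∎

## VII. Conclusions and Future Work

For Bernoulli losses and under (H1)–(H4), a single integer $\nu$ gives the divergence of each moment at its critical value, the growth in time at that value, and the logarithmic factor in the tail. The non-degenerate systems of [1] have $\nu=1$. Degenerate systems with the same threshold can have larger $\nu$, and without an arithmetic condition the divergence can exceed any prescribed rate along a sequence of arrival probabilities.

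We have not determined the order when there are Jordan blocks of critical modulus, or when the channel has memory. We have a necessary and sufficient arithmetic condition only in order two. In the algebraic case our upper bounds rely on (F2), so their constants are not effective in general.
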